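# Hearing Manifold Area from the First $n$ Eigenvalues: Optimal Exponents in Dimension Three and Higher

Claude

*Autonomous unpublished manuscript*

**Abstract**

We study how accurately the first $n$ Laplace-Beltrami eigenvalues determine the area and the total scalar curvature of a closed $k$-dimensional submanifold of Euclidean space. For $k\ge3$, reach at least one, and a fixed, sufficiently large bound on the area, we show that the optimal worst-case errors are $n^{-4/k+o(1)}$ and $n^{-2/k+o(1)}$, respectively. The lower bounds come from pairs of nearly flat tori whose first $n$ eigenvalues agree exactly. The upper bounds are attained by evaluating the truncated heat trace at two times. For surfaces we prove the same upper bounds and a polynomial lower bound for the area, but we do not determine the exponent.

## 1 Introduction

Many methods for analyzing a point cloud begin by building a discrete Laplace operator and computing its smallest eigenvalues. The full spectrum of the underlying manifold determines its area (by which we mean its $k$-dimensional volume) and its total scalar curvature. A computation, however, returns only the beginning of the spectrum.

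Belkin, Sun and Wang [1] constructed a convergent Laplace operator from arbitrary dense samples of a manifold with positive reach. As an application, they estimated areas by inserting 200 eigenvalues into the heat trace $\sum_i e^{-\lambda_it}$. They gave no error bound for this step, and they closed by proposing further study of spectral estimates of area and total scalar curvature.

In this paper, we find the limit of that approach in dimension three and higher. We assume that the discretization is perfect, so that the first $n$ eigenvalues are known exactly, and we allow them to be processed in any way.

**Prior work.** The heat trace expansion is classical [11]. Reuter, Wolter and Peinecke [12] extrapolated truncated heat traces numerically, and Stern [13] gave convergent finite-spectrum approximations to the spectral residues of a fixed operator. These works do not give worst-case bounds over a class of manifolds.

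Without geometric assumptions no such bound exists. Colin de Verdière [5] showed that in dimension at least three any finite part of the spectrum can be prescribed. Lohkamp [10] showed that the volume and the total scalar curvature can be prescribed along with it. These are the results closest to ours, but their constructions do not control curvature and injectivity radius, so they give no lower bound under a reach condition. Under bounded geometry, Bosi, Kurylev and Lassas [3] reconstruct a manifold from finitely many eigenvalues, but they also use the eigenfunctions on an open set. We know of no earlier quantitative lower bound for our problem.

**Contributions.** Consider closed $k$-manifolds of reach at least one and bounded area.

1. For $k\ge3$, any $\xi>0$ and all large $n$, we construct two such manifolds with the same first $n$ eigenvalues. Their areas differ by at least $n^{-4/k-\xi}$, and their total scalar curvatures by at least $n^{-2/k-\xi}$.
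2. We show that both exponents are optimal. Our analysis bounds the error of the area formula in [1], at a suitable time $t$, by $O(n^{-2/k}\log n)$. One extrapolation step squares this bound, and for $k\geq 3$ no further processing improves the exponent.
3. For surfaces, we show that the worst-case area error is at least $n^{-C}$ for an absolute constant $C$.

The construction starts from a torus with a fine corrugation. We shrink its cross-section slightly and alter the corrugation so that waves of low frequency hardly detect the change. To leading order this is homogenization [2], and a standard argument from control theory [14] carries it to any fixed order. We then remove the remaining discrepancy by moving the eigenvalues one by one. Passing from approximate to exact spectra in this way follows Colin de Verdière [5]. The main difficulty is to do so with only a polynomial loss in $n$. We achieve this by placing a weak scatterer across each coordinate direction, which reduces the problem to Hermite interpolation.

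## 2 The Construction

### 2.1 Problem Definition

Let $\mathcal M(k,V)$ be the class of smooth, closed, connected $k$-dimensional submanifolds of Euclidean spaces with reach at least $1$ and area at most $V$. Let $0=\lambda_1(M)<\lambda_2(M)\le\cdots$ be the eigenvalues of $-\Delta_M$, counted with multiplicity. Let $S(M)$ be the integral of the scalar curvature. Our main result is the following.

**Theorem 2.1** *For each $k\ge3$ there is a constant $V_k$ with the following property. For every $\xi>0$ and all sufficiently large $n$, there are tori $M,\widetilde M\subset\mathbb R^{2k^2}$ in $\mathcal M(k,V_k)$ such that $\lambda_i(M)=\lambda_i(\widetilde M)$ for all $i\le n$, while*
$$|\mathrm{Area}(M)-\mathrm{Area}(\widetilde M)|\ge n^{-4/k-\xi},\qquad |S(M)-S(\widetilde M)|\ge n^{-2/k-\xi}.$$

Any function of the first $n$ eigenvalues therefore errs by at least half of these amounts on one of the two tori. The next theorem matches the exponents.

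**Theorem 2.2** *Fix $k\ge2$ and $V$. For all sufficiently large $n$, Algorithm* TwoTimes *of Section 4 computes from $\lambda_1(M),\dots,\lambda_n(M)$ two numbers $\widehat A,\widehat S$ such that, uniformly over $M\in\mathcal M(k,V)$,*
$$|\widehat A-\mathrm{Area}(M)|=O(n^{-4/k}\log^2n),\qquad |\widehat S-S(M)|=O(n^{-2/k}\log n).$$

For surfaces our lower bound is weaker.

**Theorem 2.3** *There are constants $C,V_2$ such that, for all sufficiently large $n$, two tori in $\mathcal M(2,V_2)$ have the same first $n$ eigenvalues and areas differing by at least $n^{-C}$.*

### 2.2 Construction of the Two Tori

Fix $k\ge3$, a number $\delta\in(0,1/2)$ and an integer $J\geq 1$. Both $\delta$ and $J$ are chosen in Section 3.4. For an integer $r\to\infty$, set
$$h=\frac{\pi}{2r},\qquad \Lambda=\lfloor r^{1-\delta}\rfloor,\qquad a=r^{-2-\delta},\qquad \tau=r^{-C_1},\qquad \tau_*=r^{-C_2}.$$
The exponents $C_2>C_1\ge2k+5$ will depend only on $k$. Note that $\Lambda h\to0$ and $a\Lambda^2\to0$.

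Until Section 4, constants $c>0$, constants in $O(\cdot)$, and the meaning of "large $r$" may depend on $k,\delta,J$. We call a quantity *tame* if it is at most $r^C$ for large $r$, where the exponent $C$ depends only on $k$. It is essential that this exponent does not depend on $J$.

The points $jh$ divide the circle $\mathbb T=\mathbb R/2\pi\mathbb Z$ into $4r$ *cells*. Fix a nonnegative $b_0\in C_c^\infty(0,1)$ with integral $1$. The *scatterer* is the function $b(x)=b_0((\pi-|x|)/h)$ for $|x|\le\pi$. It is even, has integral $2h$, and is supported in the two cells next to $\pi$.

**Construction** TwinTori$(r)$

**S1: Cross-section.** Take $s_1,\dots,s_{k-1}\in[1,1+1/r]$ as in Lemma 3.4. Define metrics $g_l$ on $\mathbb T^l$ by
$$g_2=\big(1+\tau_*b(x_1)+\tau b(x_2)\big)\Big(\frac{dx_1^2}{s_1}+\frac{dx_2^2}{s_2}\Big),$$
$$g_l=(1+\tau b(x_l))\frac{dx_l^2}{s_l}+(1+\tau b(x_l))^{\frac1{l-1}}g_{l-1}\qquad(3\le l\le k-1).$$
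Let $N$ be $\mathbb T^{k-1}$ with the metric $g_N=g_{k-1}$.

**S2: Corrugation.** Write $x=x_k$ and $s_k=1$. Take the profile $\varphi$, extended with period $1$, and the constant $\sigma>0$ from Lemma 3.6. Put $w(x)=1+a\varphi(x/h)+\tau b(x)$ and $\kappa=1+\sigma a^2$. With the function $\widetilde w$ defined in Section 3.3, set
$$g=w\,dx^2+w^{\frac1{k-1}}g_N,\qquad \widetilde g=\widetilde w\,dx^2+\kappa^{-1}\widetilde w^{\frac1{k-1}}g_N .$$

**S3: Tuning.** For the function $v$ on $\mathbb T^k$ supplied by Theorem 3.5, set
$$g^v=e^{-(k-3)v}w\,dx^2+e^vw^{\frac1{k-1}}g_N .$$
Embed $g^v$ and $\widetilde g$ isometrically, and dilate both by the same constant.

## 3 Analysis of the Construction

We first show that the low eigenvalues of $g$ can be moved independently at tame cost. We then show that those of $\widetilde g$ are close enough to be reached.

### 3.1 Independence of Squared Eigenfunctions

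Let $\psi$ be an eigenfunction of an $(l-1)$-dimensional metric $g'$, with eigenvalue $\mu$. The product $u(x)\psi$ is an eigenfunction of $w\,dx^2/s+w^{1/(l-1)}g'$ with eigenvalue $\lambda$ exactly when
$$-su''+\mu qu=\lambda wu\quad\text{on }\mathbb T,\tag{3.1}$$
where $q=w^{(l-2)/(l-1)}$. Such products form an eigenbasis.

Consider Eqn (3.1) for $s\in[1,2]$ and any even $w,q$ within $\epsilon=O(a)$ of $1$. It splits into a Neumann problem and a Dirichlet problem on $[0,\pi]$. Index their eigenvalues in increasing order by *modes* $\nu=(m,p)$. Here $p=0$, $m\ge0$ for even eigenfunctions, and $p=1$, $m\ge1$ for odd ones. The min-max principle (for $\mu\ge0$) and first-order perturbation (for all real $\mu$) give
$$\lambda_\nu(\mu)=(sm^2+\mu)(1+O(\epsilon)),\qquad \partial_\mu\lambda_\nu=\frac{\int qu^2}{\int wu^2}=1+O(\epsilon).\tag{3.2}$$

If $m\le\Lambda$ and $\mu=O(\Lambda^2)$, the equation therefore reads $u''+(m^2+W)u=0$ with $\|W\|_\infty=o(1)$. Normalize even solutions by $u(0)=1$ and odd ones by $u'(0)=m$. Variation of constants and Gronwall's inequality give, uniformly on $[-\pi,\pi]$,
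$$u=\cos mx+o(1)\quad\text{or}\quad u=\sin mx+o(1),\qquad u'=O(\Lambda).\tag{3.3}$$
They also show that $u$ is an $O(1)$-Lipschitz function of $W$ in the supremum norm.

Call a finite family of functions $(e_\alpha)$ *$K$-independent* if $\max_\alpha|c_\alpha|\le K\|\sum c_\alpha e_\alpha\|_\infty$ for all real $c_\alpha$. It is *tamely independent* if this holds with tame $K$. Let $T_j$ and $U_j$ be the Chebyshev polynomials of the first and second kinds, and put $z_m=\cos(\pi m/r)$.

**Lemma 3.1** *There is an absolute constant $C$ with the following property. Let $K\ge r\ge2$ and $0<\epsilon\le K^{-C}$. Consider at most $K$ functions on a set $X\times\{0,\dots,2r-1\}$ of the form*
$$e_\alpha(x,j)=F_\alpha(x)\big(A_\alpha+B_\alpha T_j(z_\alpha)\big),\qquad \alpha=(m,i,p).$$
*Here $0\le m<r$ and $i$ ranges over a finite set $I_m$, while $p\in\{0,1\}$ if $m\ge1$ and $p=0$ if $m=0$. Suppose that $|A_\alpha|,|B_\alpha|,\|F_\alpha\|_\infty\le K$, and that:*

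*(a) $|B_\alpha|\ge1/K$ if $m\ge1$, and $|A_\alpha+B_\alpha|\ge1/K$ if $m=0$;*

*(b) $\|F_\alpha-F_{m,i}\|_\infty\le K\epsilon$, where $(F_{m,i})_{i\in I_m}$ is $K$-independent for each $m$;*

*(c) $|z_\alpha-z_m|\le K\epsilon$, and $|z_{m,i,0}-z_{m,i,1}|\ge\epsilon/K$ if $m\ge1$.*

*Then $(e_\alpha)$ is $K^C/\epsilon$-independent.*

*Proof:* Write $\lesssim$ for inequality up to an absolute power of $K$. The nodes $z_0,\dots,z_{r-1}$ are the zeros of $\Omega=(z-1)U_{r-1}$. We have $|\Omega|\le2r$ on $[-1,1]$ and $|\Omega'(z_m)|\ge r/2$. By Markov's inequality, the Lagrange polynomials $L_m$ of these nodes are at most $4r^2$ in absolute value on $[-1,1]$.

The Hermite basis polynomials
$$Q_m=(1-2L_m'(z_m)(z-z_m))L_m^2,\qquad Q^*_m=(z-z_m)L_m^2$$
have degree at most $2r-1$. They satisfy $Q_m(z_l)=(Q_m^*)'(z_l)=\delta_{lm}$ and $Q_m^*(z_l)=0$. Again by Markov's inequality, their Chebyshev coefficients are $\lesssim1$, and so are their first two derivatives within distance $r^{-2}$ of $[-1,1]$.

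Let $\max|c_\alpha|=1$ and $\eta=\|\sum c_\alpha e_\alpha\|_\infty$. Taking linear combinations over $j$ gives, for each of these polynomials $Q$,
$$\Big\|\sum_\alpha c_\alpha F_\alpha\big(A_\alpha Q(1)+B_\alpha Q(z_\alpha)\big)\Big\|_\infty\lesssim\eta .$$
For $m\ge1$, both $Q_m$ and $Q_m^*$ vanish at $z_0=1$. Taylor expansion at the nodes, together with (b), then gives for each $i$
$$\Big|\sum_pc_{m,i,p}B_{m,i,p}\Big|\lesssim\eta+\epsilon,\qquad \Big|\sum_pc_{m,i,p}B_{m,i,p}(z_{m,i,p}-z_m)\Big|\lesssim\eta+\epsilon^2 .$$
Solving this $2\times2$ system with (a) and (c), we get $|c_\alpha|\lesssim\eta/\epsilon+\epsilon$ whenever $m\ge1$.

Evaluating $\sum c_\alpha e_\alpha$ at $j=0$, and using (a) and (b), now gives the same bound for $m=0$. Thus $1\lesssim\eta/\epsilon+\epsilon$. The last term can be absorbed when $C$ is large. ∎

Without a scatterer, the identities $\cos^2mx+\sin^2mx=1$ make the squared eigenfunctions of a circle dependent. The scatterer removes this dependence, even in the presence of a corrugation.

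**Lemma 3.2** *Let $C_1$ exceed a suitable absolute constant. Let $w_0=1+O(a)$ be smooth, even and $h$-periodic, with $w_0(0)=1$. In Eqn (3.1), take $w=w_0+\tau b$, $q=w^\theta$ with $0\le\theta<1$, and $\mu\in\{0\}\cup[1/2,2k\Lambda^2]$. Then each of the families*
$$(u_\nu^2)_{m\le\Lambda},\qquad \big(\lambda_\nu wu_\nu^2-(k-2)s\,(u_\nu')^2\big)_{m\le\Lambda,\ \lambda_\nu\ne0}$$
*is tamely independent.*

*Proof:* Dividing by $s$, we may assume $s=1$, with $\mu=0$ or $\mu\ge1/4$. Consider the equation without the scatterer, and let $P$ be the matrix that transports $(u,u')$ across a cell. The coefficients are symmetric about the midpoint of the cell, so
$$P=\begin{pmatrix}D&\beta\\-\zeta\beta&D\end{pmatrix},\qquad D^2+\zeta\beta^2=1 .$$
Suppose $\lambda=m^2+\mu+o(1)$. Since $mh\to0$, the two fundamental solutions on $[0,h]$ are $1+o(1)$ and $x(1+o(1))$. Their integral equations give
$$D=\cos mh+o(h^2),\qquad \partial_\lambda D=-\tfrac{h^2}2(1+o(1)),\qquad \zeta=m^2+o(m^2+1).\tag{3.4}$$

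The scatterer vanishes on $[0,\pi-h]$. Hence for $j\le2r-1$, the eigenfunction is transported from $0$ to $jh$ by
$$P^j=\begin{pmatrix}T_j(D)&\beta U_{j-1}(D)\\-\zeta\beta U_{j-1}(D)&T_j(D)\end{pmatrix}.$$
Put $z_\nu=2D(\lambda_\nu)^2-1$. For an even mode, $\det P^j=1$ gives
$$u_\nu(jh)^2=\tfrac12(1+T_j(z_\nu)),\qquad u_\nu'(jh)^2=\tfrac\zeta2(1-T_j(z_\nu)).$$
For an odd mode, the signs of $T_j$ are reversed and both expressions are multiplied by $m^2/\zeta=1+o(1)$.

Since $w(jh)=1$, both families take the form $A_\nu+B_\nu T_j(z_\nu)$ at these points, with coefficients $O(\Lambda^2)$. For $m\ge1$, the value of $2|B_\nu|$ is $1$ for the first family and $\lambda_\nu+(k-2)\zeta$ for the second, up to a factor $1+o(1)$. For $m=0$, the sum $A_\nu+B_\nu$ is $1$ or $\lambda_\nu$. This verifies condition (a) of Lemma 3.1.

To verify (c), let the strength of the scatterer increase from $0$ to $\tau$. At strength $0$, periodicity forces $P^{4r}$ to have eigenvalue $1$. Thus $D=\cos m'h$ for an integer $0\le m'\le2r$. These values are at least $ch^2$ apart, so Eqn (3.4) gives $m'=m$, and $z_\nu=z_m$. Since $D$ is strictly decreasing in $\lambda$ in this range, we also have $\lambda_{m,0}=\lambda_{m,1}$ for $m\ge1$.

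The derivative of $\lambda_\nu$ with respect to the strength is
$$-\frac{\int b\,(\lambda_\nu-\theta\mu w^{\theta-1})u_\nu^2}{\int wu_\nu^2},\qquad\text{where }\ \lambda_\nu-\theta\mu w^{\theta-1}=m^2+(1-\theta)\mu+o(1).$$
By Eqn (3.3), on the support of $b$ we have $u_\nu^2=1+o(1)$ for even modes and $u_\nu^2=o(1)$ for odd ones. So each eigenvalue moves by $O(h\Lambda^2\tau)$. For $m\ge1$, the even and odd eigenvalues separate by at least $ch\tau$.

By Eqn (3.4), $|z_\nu-z_m|=O(\tau)$ and $|z_{m,0}-z_{m,1}|\ge ch^3\tau$. Now apply Lemma 3.1 with $X$ a point, $K=r^4$ and $\epsilon=\tau$. ∎

Fix $C_1$ accordingly. A *label* on $\mathbb T^l$ is a tuple of $l$ modes $(m_i,p_i)$. It is *short* if every $m_i\le\Lambda$.

**Lemma 3.3** *For a suitable $C_2$, the following holds uniformly in $s_1,\dots,s_{k-1}$. The manifold $N$ has an eigenbasis $(\psi_\alpha)$ indexed by labels, with eigenvalues*
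$$\mu_\alpha=(1+O(\tau))\sum_{l<k}s_lm_l^2 .$$
*Each $\psi_\alpha$ is a product of functions of one variable, with the parities given by $\alpha$. For short labels, the factors satisfy Eqn (3.3), and the family $(\psi_\alpha^2)$ is tamely independent.*

*Proof:* We begin with $g_2$. For a product $Y(x_1)u(x_2)$, the eigenvalue equation separates as
$$-s_1Y''-\lambda\tau_*bY=\mu Y,\qquad -s_2u''+\mu u=\lambda(1+\tau b)u .$$
For fixed $\lambda$, the eigenspace is the kernel of a sum of two self-adjoint operators in separate variables. It is therefore spanned by such products.

Let $\mu_{\nu_1}(t)$ be the eigenvalue of $-s_1d^2/dx^2-tb$ with mode $\nu_1$. It is nonincreasing in $t$ and equals $s_1m_1^2+O(|t|)$. By Eqn (3.2), the equation
$$\lambda=\lambda_{\nu_2}\big(\mu_{\nu_1}(\lambda\tau_*)\big)$$
has exactly one solution for each label $(\nu_1,\nu_2)$. This solution is $(1+O(\tau))(s_1m_1^2+s_2m_2^2)$. Distinct labels with the same $\lambda$ give linearly independent products, so we obtain an eigenbasis. For short labels, both factors satisfy Eqn (3.3).

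We apply Lemma 3.1 with $X=\mathbb T$, $(m,p)=\nu_1$, $i=\nu_2$ and $F_\alpha=u^2$. For $j\le2r-1$, the value $Y(jh)^2$ is $\frac12(1\pm T_j(z))$ times a constant $1+o(1)$, where $z=\cos(2h\sqrt{\mu/s_1})$. This gives (a).

Let $F_{m,i}$ be the square of the eigenfunction of the second equation with $\mu$ replaced by $s_1m^2$. It differs from $F_\alpha$ by $O(\Lambda^2\tau_*)$. Lemma 3.2 with $\theta=0$ then gives (b).

For $m\ge1$ and $0\le t=O(\Lambda^2\tau_*)$, first-order perturbation and Eqn (3.3) give
$$\partial_t\mu_{m,0}=-\tfrac{2h}\pi(1+o(1)),\qquad \partial_t\mu_{m,1}=o(h).$$
The values of $\lambda$ for the two parities are at least $1/2$ and have ratio $1+o(1)$. Also $dz/d\mu=-(2h^2/s_1)(1+o(1))$. So the two values of $z$ are at least $ch^3\tau_*$ apart. For every $m\le\Lambda$, we have $z=z_m+O(\tau_*)$. This gives (c) with $\epsilon=\tau_*$.

All three conditions hold with a tame $K$ whose exponent does not depend on $C_2$. We can thus choose $C_2$ so that Lemma 3.1 applies.

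Finally, the eigenfunctions of $g_l$ are the products $u_{\alpha,\nu}\psi_\alpha$, where $\psi_\alpha$ is an eigenfunction of $g_{l-1}$. Their eigenvalues are given by Eqn (3.2). Independence follows by induction from Lemma 3.2 and the following *product rule*. If $(e_\alpha(y))_\alpha$ is $K$-independent, and $(f_{\alpha,\nu}(x))_\nu$ is $K$-independent for each $\alpha$, then the products $f_{\alpha,\nu}e_\alpha$ are $K^2$-independent. To see this, apply the definition first in $y$ and then in $x$. ∎

### 3.2 Tuning the Eigenvalues

In this subsection we use only that $\varphi$ is a fixed function in $C_c^\infty(0,1)$, symmetric about $1/2$. The eigenfunctions $u_\alpha(x)\psi_\alpha$ of $g$ are indexed by labels on $\mathbb T^k$, where $\psi_\alpha$ depends on the first $k-1$ modes. Their eigenvalues are
$$\lambda_\alpha=(1+O(a))\sum_{l\le k}s_lm_l^2 .\tag{3.5}$$
Call $\alpha$ *low* if $\lambda_\alpha\le\Lambda^2/2$. Every low label is short.

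Call a function or metric *even* if it is invariant under each reflection $x_l\mapsto-x_l$. The Laplacian of an even metric preserves each of the $2^k$ *parity classes* of functions.

**Lemma 3.4** *The numbers $s_1,\dots,s_{k-1}$ can be chosen so that each low eigenvalue of $g$ is simple in its parity class, and at distance at least $r^{-2k-2}$ from the other eigenvalues of that class.*

*Proof:* By Eqn (3.5), it suffices to separate distinct short labels $\alpha,\alpha'$ with the same parities. Let $\bar\lambda_\alpha$ be the eigenvalue with all scatterers removed. By Lemma 3.3, Eqn (3.2) and min-max,
$$\lambda_\alpha-\bar\lambda_\alpha=O(\tau\Lambda^2)=o(r^{-2k-2}).$$

If the labels differ only in $m_k$, then $|\bar\lambda_\alpha-\bar\lambda_{\alpha'}|\ge1-o(1)$. Otherwise $m_l\ne m_l'$ for some $l<k$, and Eqn (3.2) gives
$$\partial_{s_l}(\bar\lambda_\alpha-\bar\lambda_{\alpha'})=m_l^2-(m_l')^2+O(a\Lambda^2).$$
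This derivative has constant sign and absolute value at least $1/2$.

Choose the $s_l$ independently and uniformly in $[1,1+1/r]$. Then $|\bar\lambda_\alpha-\bar\lambda_{\alpha'}|\le2r^{-2k-2}$ with probability at most $8r^{-2k-1}$. There are at most $r^{2k}$ pairs, so some choice works for all of them. ∎

**Theorem 3.5** *There is a constant $C_0$, depending only on $k$, such that the following holds for large $r$. Let $\eta\le r^{-C_0}$. For each low $\alpha$ with $\lambda_\alpha\ne0$, let a target $\lambda_\alpha^*$ be given with $|\lambda_\alpha^*-\lambda_\alpha|\le\eta$. Then there is a smooth even $v$ with $\|v\|_{C^3}\le r^{C_0}\eta$ such that, in each parity class, the eigenvalue of $g^v$ in the position of $\lambda_\alpha$ equals $\lambda_\alpha^*$.*

*Proof:* All integrals are against $dx\,d\mathrm{vol}_N$. The Dirichlet form and the mass form of $g^v$ are
$$\mathcal D_v(f)=\int e^{(k-2)v}(\partial_xf)^2+w^{\frac{k-2}{k-1}}|\nabla_Nf|^2,\qquad \mathcal N_v(f)=\int e^vwf^2 .$$
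Hence the first variation of $\lambda_\alpha$ is $-\int vE_\alpha$, where
$$E_\alpha=\frac{\big(\lambda_\alpha wu_\alpha^2-(k-2)(u_\alpha')^2\big)\psi_\alpha^2}{\int wu_\alpha^2\psi_\alpha^2}.$$

We first bound the remainder. Give a parity class of $H^1$ the inner product $\mathcal D_0+\mathcal N_0$, and represent the forms by bounded operators. For complex $t$ with $|t|\|v\|_\infty$ small, the compact operator $(\mathcal D_{tv}+\mathcal N_{tv})^{-1}\mathcal N_{tv}$ is analytic in $t$. It is within $O(|t|\|v\|_\infty)$ of its self-adjoint value at $t=0$. For real $t$, its eigenvalues are the numbers $1/(1+\lambda)$, with $\lambda$ an eigenvalue of $g^{tv}$ in this class.

By Lemma 3.4, the gap around $1/(1+\lambda_\alpha)$ has tame reciprocal. So this eigenvalue stays simple and analytic while $|t|\|v\|_\infty\le1/K$, for a tame $K$ (see [9, Ch. VII]). After enlarging $K$, Cauchy's estimate gives
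$$\Big|\lambda_\alpha(g^v)-\lambda_\alpha+\int vE_\alpha\Big|\le K\|v\|_\infty^2\qquad\text{when }\|v\|_\infty\le1/K.\tag{3.6}$$

By Eqn (3.3), the denominator of $E_\alpha$ lies between two positive constants. Lemmas 3.2 and 3.3 and the product rule show that the $E_\alpha$ with $\alpha$ low and $\lambda_\alpha\neq0$ are tamely independent. They are even. Differentiating the separated equations shows that their $C^3$ norms are tame.

Consequently, if $\max|c_\alpha|=1$, then $\sum c_\alpha E_\alpha$ has supremum norm at least $r^{-C}$ and Lipschitz constant at most $r^C$, with $C$ depending only on $k$. Its $L^2$ norm thus has tame reciprocal. So the Gram matrix of the $E_\alpha$ has a tame inverse. We obtain linear combinations $v_\alpha$ of these functions, with tame $C^3$ norms, such that $\int v_\alpha E_{\alpha'}=-\delta_{\alpha\alpha'}$.

For $v=\sum t_\alpha v_\alpha$ with all $|t_\alpha|\le2\eta$, write $\lambda_\alpha(g^v)=\lambda_\alpha+t_\alpha+\mathcal R_\alpha(t)$. If $C_0$ is large, Eqn (3.6) gives $|\mathcal R_\alpha(t)|\le\eta$. The continuous map $t\mapsto(\lambda_\alpha^*-\lambda_\alpha-\mathcal R_\alpha(t))_\alpha$ therefore sends this cube into itself. A Brouwer fixed point gives the required $v$. ∎

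### 3.3 Matching the Corrugations

Work in the algebra of polynomials in three noncommuting letters $X_0,X_1,X_2$, truncated above degree $J$. For continuous $f_0,f_1,f_2$ on $[0,L]$, solve
$$\Sigma'=\Sigma\cdot(f_0X_0+f_1X_1+f_2X_2),\qquad \Sigma(0)=1 .$$
The *signature* $\mathrm{Sig}(f_0,f_1,f_2)=\Sigma(L)$ lists all iterated integrals of the $f_i$ of order at most $J$. Equality of signatures is preserved when the same linear substitution is applied to both triples.

The logarithm of a signature lies in the Lie algebra generated by the letters [4]. This Lie algebra is $\mathbb RX_0\oplus\mathfrak h$, where $\mathfrak h$ is the ideal generated by $X_1$ and $X_2$. If $L=1$ and $f_0=1$, the logarithm lies in $X_0+\mathfrak h$.

Put $\theta=(k-2)/(k-1)$. The next lemma needs $\theta\ne0$, that is, $k\ge3$.

**Lemma 3.6** *There are constants $\sigma,\epsilon>0$, a function $\varphi\in C_c^\infty(0,1)$ symmetric about $1/2$, and a bounded subset $\mathcal F$ of a finite-dimensional subspace of $C_c^\infty(0,1)$, with the following property. If $0<a\le\epsilon$ and $f\in C[0,1]$ satisfies $\|f-\varphi\|_\infty\le\epsilon$, then some $\widetilde f\in\mathcal F$ satisfies $\|\widetilde f'\|_2\ge\|\varphi'\|_2+1$ and*
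$$\mathrm{Sig}\big(1,\,1+af,\,(1+af)^\theta\big)=\mathrm{Sig}\big(1,\,1+a\widetilde f,\,(1+\sigma a^2)(1+a\widetilde f)^\theta\big).$$

*Proof:* We first find $\varphi$ at which the map $\varphi\mapsto\mathrm{Sig}(1,\varphi,\varphi^2)$ has rank $\dim\mathfrak h$. This is the maximal-rank argument of control theory (compare [14]). For $\varphi,\chi\in C_c^\infty(0,L)$, the derivative in the direction $\chi$ is
$$\Big(\int_0^L\chi(t)\,\Sigma(t)\big(X_1+2\varphi(t)X_2\big)\Sigma(t)^{-1}dt\Big)\Sigma(L).$$
The rank is therefore the dimension of
$$\mathcal V=\operatorname{span}\{\Sigma(t)(X_1+2\varphi(t)X_2)\Sigma(t)^{-1}:0\le t\le L\}\subseteq\mathfrak h .$$
Choose $L$ and $\varphi$ to maximize this dimension. Appending another smooth, compactly supported profile to $\varphi$ cannot enlarge $\mathcal V$.

An initial part of the appended profile can approximate any step function, boundedly and in $L^1$, and end at any prescribed value. Put $Y_y=X_0+yX_1+y^2X_2$. It follows that the subspace $\Sigma(L)^{-1}\mathcal V\,\Sigma(L)$ contains $GX_1G^{-1}$ and $GX_2G^{-1}$ for every product
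$$G=\exp(t_1Y_{y_1})\cdots\exp(t_jY_{y_j}),\qquad t_1,\dots,t_j\ge0 .$$
Differentiating in each $t_i$ at zero, we see that it contains all brackets $[Y_{y_1},[\cdots[Y_{y_j},X_i]\cdots]]$ for $i=1,2$. The $Y_y$ span the three letters, so these brackets span $\mathfrak h$. Thus $\mathcal V=\mathfrak h$.

Append the mirror image of $\varphi$, and rescale the interval to $[0,1]$. Neither operation lowers the rank, and the new $\varphi$ is symmetric. Choose a subspace $\mathcal U\subset C_c^\infty(0,1)$ of dimension $\dim\mathfrak h$ on which the derivative is injective.

Next, define $\Psi$ by
$$(1+\sigma a^2)(1+ay)^\theta=1+\theta ay+\tfrac{\theta(\theta-1)}2a^2\,\Psi(y;a,\sigma).\tag{3.7}$$
It extends smoothly to $a=0$, with $\Psi(y;0,0)=y^2$. The map
$$\Phi(f;a,\sigma)=\log\mathrm{Sig}\big(1,f,\Psi(f;a,\sigma)\big)\in X_0+\mathfrak h$$
is $C^1$ near $(\varphi;0,0)$ in $C[0,1]\times\mathbb R^2$. Its derivative along $\mathcal U$ at that point is an isomorphism onto $\mathfrak h$.

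The implicit function theorem gives $\epsilon_0>0$ with the following property. Suppose $\|\varrho\|_\infty,|a|,|\sigma|\le\epsilon_0$. Then each point of $X_0+\mathfrak h$ within $\epsilon_0$ of $\Phi(\varphi;0,0)$ equals $\Phi(\varphi+\varrho+\chi;a,\sigma)$ for some $\chi\in\mathcal U$ with $\|\chi'\|_2\le1$.

Set $\sigma=\epsilon_0$. Fix a rapidly oscillating $\varrho\in C_c^\infty(0,1)$ with $\|\varrho\|_\infty\le\epsilon_0$ and $\|\varrho'\|_2\ge2\|\varphi'\|_2+2$. Let
$$\mathcal F=\{\varphi+\varrho+\chi:\chi\in\mathcal U,\ \|\chi'\|_2\le1\}.$$
Every member of $\mathcal F$ satisfies the required derivative bound. If $\epsilon$ is small, we can solve $\Phi(\widetilde f;a,\sigma)=\Phi(f;a,0)$ with $\widetilde f\in\mathcal F$. Finally, apply to both triples the substitution
$$(f_0,f_1,f_2)\mapsto\big(f_0,\ f_0+af_1,\ f_0+\theta af_1+\tfrac{\theta(\theta-1)}2a^2f_2\big),$$
which does not depend on $\sigma$. Eqn (3.7) gives the claim. ∎

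On each cell of $[0,\pi]$, rescaled to $[0,1]$, we have $w=1+af$ with $\|f-\varphi\|_{C^1}=O(\tau/a)=o(1)$. Define $\widetilde w=1+a\widetilde f$ on that cell, and extend it evenly to $\mathbb T$. It equals $1$ near all cell endpoints, so it is smooth. The first-order terms of the signature give
$$\int_{\mathbb T}\widetilde w=\int_{\mathbb T}w .\tag{3.8}$$

The separated equation for $\widetilde g$ is Eqn (3.1) with coefficients $\widetilde w$ and $\widetilde q=\kappa\widetilde w^\theta$, and with the same values of $\mu$ as for $g$. Its eigenvalues $\widetilde\lambda_\alpha$ are thus indexed by the same labels, and they also satisfy Eqn (3.5).

**Lemma 3.7** *For every low label, $|\widetilde\lambda_\alpha-\lambda_\alpha|=O(r^{5-\delta J})$.*

*Proof:* Drop the index $\alpha$. Let $u$ and $\widetilde u$ be the two eigenfunctions in the variable $x$. Let $y$ solve $-y''+\mu\widetilde qy=\lambda\widetilde wy$ with the same initial values as $u$.

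The vector $(\Lambda u,u')$ solves a linear system with matrix $A_0+wA_1+qA_2$, where the $A_i$ are constant matrices of norm $O(\Lambda)$. The vector $(\Lambda y,y')$ solves the system with matrix $A_0+\widetilde wA_1+\widetilde qA_2$. Expand their propagators across one cell in iterated integrals. By Lemma 3.6, all terms of order at most $J$ agree. The propagators therefore differ by $O((\Lambda h)^{J+1})=O(r^{-\delta J})$.

Both equations have the form $u''+(m^2+o(1))u=0$. By Gronwall's inequality, their propagators over any subinterval of $[0,\pi]$ have norm $O(\Lambda)$. The initial vector has norm at most $\Lambda$. Telescoping over the $2r$ cells gives
$$|y(\pi)-u(\pi)|+|y'(\pi)-u'(\pi)|=O(r^{4-\delta J}).$$

Green's identity reads
$$(\widetilde\lambda-\lambda)\int_0^\pi\widetilde w\,\widetilde u\,y=\widetilde u(\pi)y'(\pi)-\widetilde u'(\pi)y(\pi).$$
Since $u$ and $\widetilde u$ satisfy the same boundary condition at $\pi$, the right side is $O(r^{5-\delta J})$. By Eqn (3.3), the integral on the left is at least $\pi/2-o(1)$. ∎

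### 3.4 Proof of Theorem 2.1

An embedding is *free* if its first and second partial derivatives are linearly independent at every point. We use Günther's perturbation theorem.

**Lemma 3.8 ([8])** *Let $e$ be a smooth free embedding of a closed manifold in $\mathbb R^d$, inducing the metric $g_e$, and let $0<\gamma<1$. Every smooth metric $g'$ sufficiently close to $g_e$ in $C^{2,\gamma}$ is induced by a smooth map $e'$ into $\mathbb R^d$ with $\|e'-e\|_{C^{2,\gamma}}\le C\|g'-g_e\|_{C^{2,\gamma}}$. Here $C$ depends only on $e$ and $\gamma$.*

**Proof of Theorem 2.1.** Choose $\delta$ so small that $\frac{4+2\delta}{1-\delta}<4+k\xi$ and $\frac{2+2\delta}{1-\delta}<2+k\xi$. Choose $J$ with $\delta J\ge C_0+12$. This is possible because $C_0$ does not depend on $J$.

*Spectra.* By Lemma 3.7, Theorem 3.5 applies with targets $\widetilde\lambda_\alpha$ and $\eta=r^{-C_0-6}$. It gives $v$ with $\|v\|_{C^3}\le r^{-6}$. The eigenvalues of $g^v$ in the positions of low labels are then exactly the corresponding $\widetilde\lambda_\alpha$, including the eigenvalue $0$.

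By min-max and Eqn (3.5), all other eigenvalues of $g^v$ and $\widetilde g$ are at least $(1-o(1))\Lambda^2/2$. So the two spectra agree on $[0,\Lambda^2/4]$, with multiplicity. By Eqn (3.5), this interval contains at least $c\Lambda^k$ eigenvalues.

*Areas.* We have $\mathrm{Area}(g)=\mathrm{Area}(N)\int w$. Eqn (3.8) then gives $\mathrm{Area}(\widetilde g)=\kappa^{-(k-1)/2}\mathrm{Area}(g)$. Hence
$$\mathrm{Area}(g^v)-\mathrm{Area}(\widetilde g)\ge ca^2-O(r^{-6})\ge c'r^{-4-2\delta}.$$

*Curvatures.* For a warped product $d\ell^2+F(\ell)^2g_N$ over a circle, the scalar curvature formula and an integration by parts give
$$S=(k-1)(k-2)\,\mathrm{Area}(N)\int F^{k-3}(F')^2d\ell+S(N)\int F^{k-3}d\ell .$$
The metric $g_N$ is within $O(\tau r^2)$ of a flat metric in $C^2$. Therefore
$$S(g)=\frac{k-2}{4(k-1)}\mathrm{Area}(N)(1+O(a))\int(w')^2dx+O(\tau r^2),$$
and the same formula holds for $\widetilde g$ with $\widetilde w$.

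By Lemma 3.6, each of the $4r$ cells contributes at least $(1-o(1))a^2/h$ more to $\int(\widetilde w')^2$ than to $\int(w')^2$. Both integrals are $O(a^2r^2)$, and $S(g^v)-S(g)=O(r^{-6})$. Hence
$$S(\widetilde g)-S(g^v)\ge ca^2r^2=cr^{-2-2\delta}.$$

*Embeddings.* Since $ar^{2+\delta/2}\to0$, both $g^v$ and $\widetilde g$ converge to $\sum dx_l^2$ in $C^{2,\delta/2}$. This flat metric is induced by the embedding
$$e(x)=(2k-1)^{-1/2}\big(\exp(\mathrm i\langle\omega,x\rangle)\big)_\omega\in\mathbb C^{k^2}=\mathbb R^{2k^2},$$
where $\omega$ runs over the basis vectors $\mathbf e_i$ and the vectors $\mathbf e_i\pm\mathbf e_j$ with $i<j$. The embedding is free, because a linear form or a quadratic form vanishing at all these vectors is zero.

Lemma 3.8 gives isometric maps for $g^v$ and $\widetilde g$ that converge to $e$ in $C^2$. For large $r$, they are embeddings whose bi-Lipschitz constants and second derivatives are bounded in terms of $k$ alone. By [7, Theorem 4.18], the reach of a closed submanifold is
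$$\inf_{p\ne p'}\frac{\|p'-p\|^2}{2\,\mathrm{dist}(p'-p,T_p)},$$
where $T_p$ is the tangent space at $p$. So both reaches are at least some $\rho_k>0$. Dilating by $1/\rho_k$ puts both tori in $\mathcal M(k,V_k)$, with $V_k$ depending only on $k$. It preserves the agreement of the spectra and multiplies the two differences by constants.

Given $n$, take the least $r$ with $c\Lambda^k\ge n$. Then $r=O(n^{1/(k(1-\delta))})$, and the theorem follows from the choice of $\delta$. ∎

**Proof of Theorem 2.3.** Take the surface $(\mathbb T^2,g_2)$ of Step S1, with $k=3$ and $\delta=1/4$. Call a label low if $\mu_\alpha\le\Lambda^2/2$. The argument of Lemma 3.4, applied to the numbers $s_1m_1^2+s_2m_2^2$, separates the low eigenvalues in each parity class.

Under the perturbation $e^vg_2$, the first variation of $\mu_\alpha$ is $-\mu_\alpha\int v\psi_\alpha^2/\int\psi_\alpha^2$. The first variation of the area is $\int v\cdot1$, with remainder $O(\|v\|_\infty^2)$. The function $1$ is the square of the constant eigenfunction, so all these densities are tamely independent by Lemma 3.3.

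The proof of Theorem 3.5 therefore applies with the area as one more coordinate. For a large absolute constant $C'$, it gives $v$ with $\|v\|_{C^3}\to0$ that fixes every low eigenvalue and increases the area by $r^{-C'}$. The first $c\Lambda^2$ eigenvalues of $g_2$ and $e^vg_2$ then agree. Embed both metrics in $\mathbb R^8$ as above. ∎

## 4 A Matching Estimator

In this section constants depend only on $k$. Put
$$A_n(t)=(4\pi t)^{k/2}\sum_{i\le n}e^{-\lambda_it}.$$
This is the area estimate used in [1]. We add one step of Richardson extrapolation.

**Algorithm** TwoTimes$(\lambda_1,\dots,\lambda_n)$. Set $t=4\log\lambda_n/\lambda_n$. Return
$$\widehat A=2A_n(t)-A_n(2t),\qquad \widehat S=\frac6t\big(A_n(2t)-A_n(t)\big).$$

The usual pointwise heat expansion has a remainder involving derivatives of the curvature, which the reach does not control. The next lemma shows that the trace needs no such derivatives. Its proof uses the classical parametrix (see [11]) and averages over the geodesic flow.

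**Lemma 4.1** *If $M$ is smooth and closed with reach at least $1$, then for $0<t\le1$,*
$$(4\pi t)^{k/2}\sum_ie^{-\lambda_it}=\mathrm{Area}(M)+\frac t6S(M)+O(t^2)\,\mathrm{Area}(M).$$

*Proof:* The second fundamental form has norm at most $1$. So sectional curvatures lie in $[-2,1]$, and closed geodesics have length at least $2\pi$ by Fenchel's theorem. By Klingenberg's lemma, the injectivity radius is at least $\pi$ (see [6]).

Write the volume element in polar coordinates as $\Theta(\rho,\mathbf v)\rho^{k-1}d\rho\,d\mathbf v$, for $\rho\le1$ and $\mathbf v$ a unit tangent vector. By comparison, $\Theta$ lies between two positive constants. We have $\Theta=\det B$, where $\rho B(\rho)$ is the Jacobi matrix along the geodesic $\gamma_{\mathbf v}$. If $\mathcal K$ is the curvature operator along this geodesic, the Jacobi equation gives
$$B'(\rho)=-\rho^{-2}\int_0^\rho y^2\mathcal K(y)B(y)\,dy,\qquad B=I+O(\rho^2).$$
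Hence $\partial_\rho\Theta=-\rho^{-2}\int_0^\rho y^2\,\mathrm{Ric}(\gamma_{\mathbf v}'(y))\,dy+O(\rho^3)$. The geodesic flow preserves the measure on the unit tangent bundle $UM$, so
$$\int_{UM}\partial_\rho\Theta=-\frac{\rho\,|\mathbb S^{k-1}|}{3k}S(M)+O(\rho^3)\,\mathrm{Area}(M).\tag{4.1}$$

Let $G_t=(4\pi t)^{-k/2}e^{-\rho^2/4t}$, where $\rho=d_M(x,y)$. Let $\chi(\rho)$ be a smooth cutoff equal to $1$ for $\rho\le1/2$ and to $0$ for $\rho\ge1$. Put $E_t=\chi G_t$ and $R_t=(\partial_t-\Delta_y)E_t$. Then
$$R_t=\chi G_t\,\frac{\rho}{2t}\,\frac{\partial_\rho\Theta}{\Theta}+O(e^{-c/t}),\qquad |E_t|+|R_t|\le CG_{2t}\mathbf 1_{\rho\le1}.$$
Thus both kernels have supremum $O(t^{-k/2})$, and their absolute values have integral $O(1)$ in either variable.

Iterating Duhamel's formula expresses the heat kernel as $\sum_{j\ge0}(-1)^jR^{*j}*E$, where $*$ denotes composition in space and convolution in time. In the $j$th term, one of the $j+1$ time intervals has length at least $t/(j+1)$. Use the supremum bound for that factor and the integral bounds for the others. The term is then at most
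$$C^{j+1}(j+1)^{k/2}\,t^{j-k/2}/j!.$$
So the series converges uniformly, and the terms with $j\ge2$ contribute $O(t^{2-k/2})\mathrm{Area}(M)$ to the trace. The term $j=0$ contributes $(4\pi t)^{-k/2}\mathrm{Area}(M)$.

For $j=1$, use $G_sG_{t-s}=(4\pi t)^{-k/2}G_u$ with $u=s(t-s)/t$. On $\mathbb R^k$ we have $\int\rho^2G_u=2ku$ and $\int\rho^4G_u=O(u^2)$. Also $u^2/s\le t$ and $1-\chi^2=O(\rho^2)$. Eqn (4.1) therefore gives
$$(4\pi t)^{k/2}\iint R_s(x,y)E_{t-s}(y,x)\,dy\,dx=-\frac{t-s}{3t}S(M)+O(t)\,\mathrm{Area}(M).$$
Integrating over $0<s<t$ and changing sign gives $tS(M)/6$, with the stated error. ∎

**Proof of Theorem 2.2.** Let $Z(t)=\sum_ie^{-\lambda_it}$. By Lemma 4.1, $ne^{-\lambda_nt}\le Z(t)\le CVt^{-k/2}$ for $t\le1$. Taking $t=(eCV/n)^{2/k}$ gives $\lambda_n\ge c(n/V)^{2/k}$ for large $n$.

For $4\log\lambda_n/\lambda_n\le t\le1$, the omitted terms satisfy
$$\sum_{i>n}e^{-\lambda_it}\le e^{-\lambda_nt/2}Z(t/2)\le\lambda_n^{-2}Z(t/2).$$
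In this range, therefore,
$$A_n(t)=\mathrm{Area}(M)+\frac t6S(M)+O(t^2)\,\mathrm{Area}(M).$$
Apply this at the two times used by the algorithm. The errors of $\widehat A$ and $\widehat S$ are $O(Vt^2)$ and $O(Vt)$. For fixed $V$ we have $t=O(n^{-2/k}\log n)$, which proves the theorem. The same identity bounds the error of $A_n(t)$ itself by $O(Vt)$. ∎

## 5 Discussion

For $k\ge3$ and $V\ge V_k$, guaranteeing error $\eta$ over $\mathcal M(k,V)$ takes the first $\eta^{-k/4+o(1)}$ eigenvalues for the area, and the first $\eta^{-k/2+o(1)}$ for the total scalar curvature. The lower bound holds for exact eigenvalues, so computing them more accurately does not remove it. It is a worst-case bound, and the tori depend on $n$. It does not restrict convergence on one fixed smooth manifold, or methods that also use eigenfunctions or the sample points.

Two questions remain open. One is to close the factor $n^{o(1)}$ between Theorems 2.1 and 2.2. The other is the exponent for the area of a surface, where we place the error only between $n^{-C}$ and $O(n^{-2}\log^2n)$. In dimension two the coefficient $q$ in Eqn (3.1) does not depend on $w$, so our corrugation cannot compensate for a smaller cross-section.
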